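# Online Prediction of Switching Graph Labelings in Doubly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how little work per trial suffices to predict a graph labeling that changes over time. The cluster specialists of Herbster and Robinson need $O(\log n)$ time on an $n$-vertex graph. We give an algorithm that needs $O(\log\log n)$ time and makes $O(\log^2 n)$ mistakes per unit of change in the labeling. It keeps one bit per specialist and writes at most two bits per trial. More generally, by reading a fixed number $r$ of bits it makes $O(n^{1/(2^r-1)})$ mistakes per unit of change, and this is optimal for every $r$. Our algorithm pays $O(\log n)$ mistakes for each corrupted label, and we prove that this is nearly unavoidable. Every deterministic $O(\log\log n)$-time learner with polylogarithmically many mistakes per unit of change pays $\Omega(\log n/(\log\log n)^3)$ mistakes per corrupted label.

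## 1 Introduction

We study the computational cost of tracking a graph labeling. The setting is a game on a known graph. On trial $t$, `Nature` names a vertex $i_t$, the `learner` guesses a label $\hat y_t\in\{-1,1\}$, and `Nature` reveals the label $y_t$. The labels come from a hidden labeling of the whole graph, which may be altered at any time without notice. The `learner` wants its number of mistakes $M$ to be small whenever the first labeling is simple and the alterations are small.

Herbster and Robinson [12] achieve this by embedding the graph in a line and placing a binary tree of *cluster specialists* over the line. Each vertex is covered by $O(\log n)$ specialists, which vote on its label. Must a learner consult all of them? To look up a *known* labeling it need not, since it can find the right level of the tree by binary search. A learner, however, does not know the right level, and that level varies over both the graph and time.

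We show that binary search is nevertheless enough. The table compares the resulting algorithm with those of [12]. Here $T$ is the number of trials and $|K|$ is the number of periods on which the labeling is constant.

| Algorithm | Time per trial | Mistakes per unit of change |
|---|---|---|
| [12], all intervals | $O(n^2)$ | $O(\log n+\log\lvert K\rvert+\log\log T)$ |
| [12], binary tree | $O(\log n)$ | $O((\log n+\log\lvert K\rvert+\log\log T)\log n)$ |
| This paper | $O(\log\log n)$ | $O(\log^2 n)$ |

We also show that the vote has one advantage that no deterministic algorithm of our speed can recover: it tolerates label noise at constant cost.

Section 2 reviews earlier work. Section 3 presents the algorithm and a new basis of specialists. Section 4 gives the lower bounds, and Section 5 lists what remains open. Proofs are deferred to the appendices.

### 1.1 Notation

Logarithms are to base 2, and $[n]:=\{1,\dots,n\}$. The graph $\mathcal G=(V,E)$ is connected, with $V=[n]$ and $n\ge2$. A labeling $u\in\{-1,1\}^n$ *cuts* an edge if its endpoints have different labels, and $\Phi_{\mathcal G}(u)$ is the number of cut edges. The divergence $H_{\mathcal G}(u,u')$ counts the edges that are cut by $u$ or by $u'$ and have an endpoint at which $u$ and $u'$ differ. It was defined for line graphs in [12].

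For a sequence of labelings $u_1,\dots,u_T$, let $K:=\{1\}\cup\{t\ge2:u_t\ne u_{t-1}\}$. The *total change* and the *noise* are

$$\mathcal C_{\mathcal G}:=|K|+\Phi_{\mathcal G}(u_1)+\sum_{t=2}^T H_{\mathcal G}(u_{t-1},u_t),\qquad L:=|\{t:u_{t,i_t}\ne y_t\}|.$$

The term $|K|$ accounts for switches between the two constant labelings. Every other switch has $H_{\mathcal G}\ge1$. We write $\mathcal C^{\rm res}_{\mathcal G}\le\mathcal C_{\mathcal G}$ for the same sum with each edge weighted by its effective resistance.

## 2 Related Work

Online prediction of a fixed graph labeling goes back to [11]. The fast methods reduce the graph to a tree or a line [2, 3, 9]. For a fixed labeling, the method of [3] takes constant amortized time over a pass through all the vertices. Our running times are worst-case bounds for a single trial.

### 2.1 Switching Prediction

Switching graph labelings were studied in [10] and [12]. The latter combines specialists [6] with the fixed-share update [13], and to our knowledge its $O(\log n)$ time per trial is the best previous bound. Standard algorithms that compete with prunings of a tree [6, 8] likewise visit a whole root-to-leaf path. Mistake bounds under a cap on the number of arithmetic operations are studied in [7].

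### 2.2 Data Structures

Binary search over the levels of a tree is due to van Emde Boas [19] and Willard [20]. Mortensen, Pagh and Pătraşcu [16] use it to store a given threshold and compare queries against it. They determine the asymptotic trade-off between bits written and bits read, and the deterministic part of our Theorem 6 is a form of their lower bound with explicit constants. Our Proposition 8 is a reduction to the predecessor bound of Pătraşcu and Thorup [17].

These structures are told what to store. Our main upper bound shows that nearly the same trade-off is attainable when the labeling is hidden and changing. Our main lower bound, Theorem 10, uses the epochs of Fredman and Saks [5], arranged by tree level as in the marked ancestor problem [1]. It needs a further argument, because the queries that arise are easy to answer with bounded error.

### 2.3 Random Spanning Trees and Linearization

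Following [9], take a spanning tree of $\mathcal G$ and list the vertices in order of their first visit in a depth-first search. Joining consecutive vertices gives a line graph $\mathcal S$, the *spine*. As in [2, 3], the tree may be drawn uniformly at random. The known bounds on the cut of the spine extend to total change.

**Lemma 1.** *For every spanning tree, $\mathcal C_{\mathcal S}\le2\,\mathcal C_{\mathcal G}$. If the tree is uniformly random and independent of the labelings, then $\mathbb E[\mathcal C_{\mathcal S}]\le2\,\mathcal C^{\rm res}_{\mathcal G}$.*

From now on we number the vertices in spine order.

## 3 Bisecting Specialists

A *specialist tree* with $D\ge1$ levels is a rooted tree whose leaves all have depth $D+1$ and correspond one-to-one to the vertices. Each non-root node $\varepsilon$ is a specialist: it predicts a label $\varepsilon(i)$ for every vertex $i$ below it and abstains elsewhere. We write $\varepsilon_0^i,\dots,\varepsilon_{D+1}^i$ for the path from the root to the leaf of $i$. Nodes of depth $1,\dots,D$ are called *inner*.

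Each node is either *occupied* by a token or *empty*. The root is always occupied and the leaves are always empty. Every path therefore contains an occupied node followed by an empty one, and bisection finds such a pair even if there are several. We predict with the empty node of the pair. If it errs, the token moves down into it. These are the moves of an exclusion process [18], here triggered by mistakes.

> **Algorithm 1: Bisecting Specialists**
>
> **initialize** every inner node to empty.
>
> **for** $t=1,\dots,T$:
>
> 1. Receive $i=i_t$, and set $p\gets0$ and $q\gets D+1$.
> 2. While $q-p>1$, let $k=\lfloor(p+q)/2\rfloor$. If $\varepsilon^i_k$ is occupied set $p\gets k$, and otherwise set $q\gets k$.
> 3. Predict $\hat y_t=\varepsilon^i_q(i)$ and receive $y_t$.
> 4. If $\hat y_t\neq y_t$, make $\varepsilon^i_p$ empty (unless $p=0$) and make $\varepsilon^i_q$ occupied (unless $q=D+1$).

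A trial reads at most $\lceil\log(D+1)\rceil$ bits and writes at most two.

A *comparator* is a set $U$ of inner nodes that contains every inner ancestor of each of its members. Its prediction $U(i)$ is that of the shallowest non-root node on the path of $i$ that lies outside $U$. Comparators thus correspond to prunings of the tree.

**Theorem 2.** *For every specialist tree with $D$ levels, every trial sequence, and all comparators $U_1,\dots,U_T$, Algorithm 1 satisfies*

$$M\le(D+1)\Big(\sum_{t=1}^T|U_t\setminus U_{t-1}|+|\{t:U_t(i_t)\ne y_t\}|\Big),\qquad U_0:=\emptyset.$$

The idea is to regard an empty node inside $U$, or an occupied node outside it, as a defect. Defects of the first kind travel up and vanish at the root. Those of the second kind travel down and vanish at the leaves. Every mistake advances a defect, unless the comparator errs as well.

### 3.1 Alternating Cluster Specialists

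The binary basis of [12] gives each interval two specialists, one for each label. We keep only one, and alternate its label from level to level. No read is then spent on looking up a label, which is what makes the exponent in Corollary 7 exact.

**Basis $\mathcal A_{n,D}$.** Let $b:=\lceil n^{1/D}\rceil$. For $j\in[D]$, the nodes of depth $j$ are the intervals of the spine on which $\lfloor(i-1)/b^{D-j}\rfloor$ is constant, nested by inclusion. The nodes of depth $D$ are singletons, and each has one leaf below it. A node of depth $j\in[D+1]$ predicts $(-1)^j$. Every node has at most $b$ children, and there are at most $2n+D$ inner nodes.

**Proposition 3.** *Each labeling $u$ has a comparator $U_u$ in $\mathcal A_{n,D}$ with $U_u(i)=u_i$ for all $i$, such that*

$$|U_u|\le b\big(1+(D-1)\Phi_{\mathcal S}(u)\big),\qquad |U_{u'}\setminus U_u|\le b\big(1+(D-1)H_{\mathcal S}(u,u')\big).$$

Substituting $U_t=U_{u_t}$ in Theorem 2 gives our main upper bound.

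**Corollary 4.** *For every trial sequence and all labelings $u_1,\dots,u_T$, Algorithm 1 with basis $\mathcal A_{n,D}$ satisfies*

$$M\le D(D+1)\lceil n^{1/D}\rceil\,\mathcal C_{\mathcal S}+(D+1)L.$$

*In particular, with $D=\lceil\log n\rceil$ it reads $\log\log n+O(1)$ bits per trial and satisfies*

$$M=O\big(\mathcal C_{\mathcal S}\log^2n+L\log n\big).$$

By Lemma 1 we may replace $\mathcal C_{\mathcal S}$ by $2\mathcal C_{\mathcal G}$, or by $2\mathcal C_{\mathcal G}^{\rm res}$ in expectation. The spine position of a vertex is one lookup in a read-only table, and each node address takes constant time to compute. A trial therefore takes $O(\log\log n)$ time. On a graph with $2^{31}$ vertices the algorithm reads five bits of its state.

Nothing is tuned to the sequence, and the bound does not involve $T$. For the fast variant of [12], this removes the $\log\log T$ term whose necessity was left open there.

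## 4 Lower Bounds

Our lower bounds hold on the $n$-vertex line, and we drop the subscript of $\mathcal C$. We use the cell-probe model [21], in which computation is free.

**Definition 5.** *A deterministic $(r,a,w)$-learner has a memory of $w$-bit cells with fixed initial contents. It predicts at vertex $i$ by evaluating a decision tree $Q_i$ that reads at most $r$ cells. On receiving the label it overwrites at most $a$ cells, and this update may be any function of the history. In a randomized learner, the initial memory, trees and updates may depend on a random string, and the trees and updates may also depend on the trial number.*

Algorithm 1 is a $(\lceil\log(D+1)\rceil,2,1)$-learner. A deterministic word-RAM algorithm with time $\tau$ per trial and $O(\log n)$-bit words is an $(O(\tau),O(\tau),O(\log n))$-learner.

### 4.1 Reads and Mistakes

**Theorem 6.** *Let $a,m\ge1$ be integers and let $D=2^r-1$. Suppose an $(r,a,1)$-learner makes at most $m$ expected mistakes on every fixed trial sequence that agrees with a single labeling of cut-size at most one. Then*

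$$n\le2(8am+4)^D\ \text{ if it is deterministic},\qquad n\le8\big(8am\lceil\log n\rceil^2+2\big)^D\ \text{ in general}.$$

Say that a learner has *rate* $\mu$ if $\mathbb E[M]\le\mu\,\mathcal C$ whenever $L=0$.

**Corollary 7.** *For each fixed $r\geq1$, the optimal rate of a deterministic $(r,2,1)$-learner is $\Theta(n^{1/(2^r-1)})$. For large $n$ and $\log^3n\le\mu\le n$, the least $r$ for which an $(r,2,1)$-learner has rate $\mu$ is*

$$\log\frac{\log n}{\log\mu}\pm O(1),$$

*whether or not randomization is allowed.*

Thus one, two, three and four reads give rates of order $n$, $n^{1/3}$, $n^{1/7}$ and $n^{1/15}$. At polylogarithmic rates, reading whole words saves at most a constant factor.

**Proposition 8.** *Let $w=\Theta(\log n)$. If a deterministic $(r,a,w)$-learner with at most $2^w$ cells has rate $\mu$, where $a,\mu\le\log^{O(1)}n$, then $r=\Omega(\log\log n)$.*

### 4.2 The Cost of Noise

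Corollary 4 charges $D+1$ mistakes for each corrupted label. A vote along the whole path does better, by the standard analysis of tracking with projections [14].

**Proposition 9.** *There is a deterministic algorithm with $O(\log n)$ time per trial and $M\le8\lceil\log n\rceil^2\,\mathcal C+4L$.*

The next theorem shows that this guarantee and our running time are incompatible.

**Theorem 10.** *Let $r,a,w,\mu,c$ be positive integers. Suppose a deterministic $(r,a,w)$-learner with at most $2^w$ cells satisfies $M\le\mu\,\mathcal C+cL$ for every trial sequence and every sequence of labelings. Then*

$$\log n=O\Big(c\,r\,\big(r\log(2c)+\log(aw\mu)\big)\Big).$$

Suppose that $a$, $w$ and $\mu$ are polylogarithmic in $n$. A constant cost $c$ per corrupted label then requires $r=\Omega(\sqrt{\log n})$, which is exponentially more than noise-free tracking requires. In the other direction, $r=O(\log\log n)$ forces

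$$c=\Omega\!\left(\frac{\log n}{(\log\log n)^3}\right).$$

Corollary 4 with $D=\lceil\log n/\log\log n\rceil$ has polylogarithmic rate and comes within a factor $O((\log\log n)^2)$ of this bound.

In the proof, `Nature` maintains many labeling sequences at once, each at a different spatial scale. A learner that tolerates noise must predict $y$ wherever nearly all of these labelings equal $y$. We show that $r$ reads inform it about only $r$ of the scales. All the other scales can then be reversed without changing its prediction.

## 5 Conclusion

A switching graph labeling can be tracked in $O(\log\log n)$ time per trial, with no loss against the mistake bound of the logarithmic-time algorithm of [12]. This time is optimal for deterministic learners of polylogarithmic rate, and it necessarily comes with a nearly logarithmic cost per corrupted label.

Three questions remain. We do not know whether rate $O(\log n)$ is attainable in $O(\log\log n)$ time. The time needed for a constant cost per corrupted label lies between $\sqrt{\log n}$ and $\log n$. Finally, Theorem 10 leaves open whether a randomized learner can be both fast and tolerant of noise.

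# Appendix

## A Proof of Lemma 1

We use the following observation here and in later proofs.

**Lemma 11.** *Let $I$ be a connected set of vertices in a graph. Suppose that $u$ and $u'$ differ somewhere on $I$, and that one of them is not constant on $I$. Then some edge inside $I$ is counted by $H(u,u')$.*

*Proof.* If every label in $I$ changes, take any cut edge inside $I$. Otherwise some edge inside $I$ has exactly one changed endpoint, and exactly one of the two labelings cuts it. ∎

Let $\mathcal R$ be the spanning tree. Associate with each spine edge the path in $\mathcal R$ between its endpoints. A depth-first tour crosses each tree edge twice, so each tree edge lies on at most two of these paths.

If $u$ cuts a spine edge, it cuts an edge of the associated path. If a spine edge is counted by $H_{\mathcal S}(u,u')$, then by Lemma 11 an edge of its path is counted by $H_{\mathcal R}(u,u')$. Hence $\mathcal C_{\mathcal S}\le2\mathcal C_{\mathcal R}\le2\mathcal C_{\mathcal G}$.

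An edge belongs to a uniformly random spanning tree with probability equal to its effective resistance [15]. Therefore $\mathbb E[\mathcal C_{\mathcal R}]=\mathcal C^{\rm res}_{\mathcal G}$. ∎

## B Proof of Theorem 2

Write $\operatorname{dep}(\varepsilon)$ for the depth of a node. For the current comparator $U$, define the potential

$$\Psi:=\sum_{\varepsilon\in U\text{ empty}}\operatorname{dep}(\varepsilon)+\sum_{\varepsilon\notin U\text{ occupied}}\big(D+1-\operatorname{dep}(\varepsilon)\big),$$

where both sums range over inner nodes. It is initially zero and is never negative.

**Changes of comparator.** When $\varepsilon$ enters $U$, the potential rises by at most $\operatorname{dep}(\varepsilon)$. When it leaves, the potential rises by at most $D+1-\operatorname{dep}(\varepsilon)$. Each exit can be paired with the preceding entry. The total rise is therefore at most $(D+1)J$, where $J:=\sum_t|U_t\setminus U_{t-1}|$.

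**Mistakes.** Step 2 keeps $\varepsilon_p^i$ occupied and $\varepsilon_q^i$ empty, and it ends with $q=p+1$. Regard the root as inside $U$ and the leaves as outside. Since $U$ is closed under ancestors, there are three cases.

1. Both nodes are inside $U$. Then $\Psi$ changes by $p-(p+1)=-1$.
2. Both nodes are outside $U$. Then $\Psi$ changes by $-(D+1-p)+(D-p)=-1$.
3. Only $\varepsilon^i_p$ is inside $U$. Then $\Psi$ changes by $p+(D-p)=D$.

These formulas also hold when $p=0$ or $p=D$, because the term belonging to the root or leaf is then zero.

In the third case $\varepsilon_q^i$ is the node with which $U$ predicts, so the comparator errs too. If this case occurs $M'$ times, then

$$0\le(D+1)J-(M-M')+DM',$$

that is, $M\le(D+1)(J+M')$. ∎

## C Proof of Proposition 3

Call a node *mixed* if $u$ is not constant on its interval. Let $U_u$ consist of the inner nodes that mislabel some vertex of their interval and whose parent is either the root or mixed. A mixed inner node mislabels some vertex, and all its ancestors are mixed. It therefore belongs to $U_u$, and so $U_u$ is a comparator.

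Fix a vertex $i$. Let $\varepsilon$ be the node with which $U_u$ predicts at $i$, and let $\varepsilon'$ be its parent. If $\varepsilon'$ is the root or mixed, then $\varepsilon$ is inner, and $\varepsilon\notin U_u$ means that it mislabels nothing. Otherwise $u$ is constant on $\varepsilon'$ and $\varepsilon'\in U_u$, so $\varepsilon'$ is wrong at $i$. Its child $\varepsilon$ predicts the opposite label and is right. In both cases $U_u(i)=u_i$.

Every member of $U_u$ is a child of the root or of a mixed node of depth in $[D-1]$. A mixed node contains a cut edge, and an edge lies inside at most one interval of each depth. This proves the first inequality.

Now let $\varepsilon\in U_{u'}\setminus U_u$ have a non-root parent $\varepsilon'$. Then $\varepsilon'$ is mixed under $u'$. Membership of $\varepsilon$ depends only on the labels in $\varepsilon'$, so $u$ and $u'$ differ there. By Lemma 11, $\varepsilon'$ contains an edge counted by $H_{\mathcal S}(u,u')$. The same count proves the second inequality. ∎

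## D Proofs of Theorem 6 and Corollary 7

For $j\in[n]$, let $u^{(j)}$ label vertex $i$ with $+1$ if $i\le j$ and with $-1$ otherwise. Identify a memory state with the set $S$ of bits that differ from their initial values. Each read is then a membership query to $S$.

**Deterministic learners.** Put $s=am$. For each $j$, present counterexamples from $u^{(j)}$ until none remains. This takes at most $m$ trials. It leaves a state $S_j$ with $|S_j|\le s$ and $Q_i(S_j)=u^{(j)}_i$ for all $i$.

A *ladder* of length $N$ and depth $r$ consists of decision trees $Q_1,\dots,Q_N$ of depth at most $r$ and sets $S_1,\dots,S_N$ of size at most $s$, such that $Q_i(S_j)=\operatorname{sign}(j-i)$ whenever $i\ne j$. Any subset of the indices again forms a ladder. Let $N(r)$ be the greatest possible length. We have $n\le N(r)$. Also $N(0)\le2$, since a middle tree must take both values.

Take a ladder of depth $r\ge1$ and group its indices by the first address read, adding a dummy read where necessary.

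Within one group, at least half of the sets $S_j$ agree on the common address. Keeping those indices makes the first read redundant. So each group has at most $2N(r-1)$ members.

Next suppose there are $g$ groups, and choose one index from each. Join two chosen indices if the set of either contains the first address of the other. This graph has at most $gs$ edges, so by Turán's theorem it has an independent set of size at least $g/(2s+1)$. On that set, the first read of $Q_i$ in $S_j$ returns zero whenever $i\ne j$. So $g\le(2s+1)N(r-1)$.

Together these give $N(r)\le(4s+2)N(r-1)^2$. By induction, $N(r)\le2(8s+4)^{2^r-1}$.

**Randomized learners.** Put $\ell=\lceil\log n\rceil$ and $T=4m\ell$. For each $j$, build a fixed sequence of $T$ trials labeled by $u^{(j)}$. On trial $t$, choose a vertex that maximizes the probability of a mistake, and call that probability $e_t(j)$. The choice uses only the distribution of the random string, so $\sum_te_t(j)\le m$.

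For some $t$, the average of $e_t(j)$ over $j$ is at most $1/(4\ell)$. For this $t$, the set $J=\{j:e_t(j)\le1/(2\ell)\}$ has at least $n/2$ elements. Let $Q_i$ be the tree used at vertex $i$ on trial $t$, and let $S_j$ be the state before trial $t$ of the $j$th sequence. Both depend on the random string, and $|S_j|\le aT$.

Fix a binary search that identifies any $i\in J$ by at most $\ell$ questions of the form "is $i\le j$?" with $j\in J$. Call $i$ *good* if $Q_i(S_j)=u_i^{(j)}$ for every $j$ asked in the search for $i$. Each $i\in J$ is good with probability at least $1/2$. We may therefore fix the random string so that at least $n/4$ vertices are good.

Pad each $Q_i$ to a complete tree with $D$ internal nodes, and encode a good $i$ as follows. First record the $D+1$ leaf labels. Then, for each internal node, record the first step of the search whose set $S_j$ contains that node's address, together with the rank of the address in $S_j$. If there is no such step, record a blank.

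A decoder that knows all the sets $S_j$ can replay the search. At any step it knows the address of each node recorded at that step or earlier, and every other node reads zero. It can thus evaluate $Q_i(S_j)$ and continue until it has identified $i$. Counting codes gives $n/4\le2^{D+1}(\ell aT+1)^D$, which is the stated bound. ∎

**Proof of Corollary 7.** A fixed labeling of cut-size at most one has $\mathcal C\le2$. Both lower bounds therefore follow from Theorem 6 with $a=2$ and $m=\lceil2\mu\rceil$.

The first upper bound is Corollary 4 with $D=2^r-1$. For the second, take $D=\lceil4\log n/\log\mu\rceil$. Then $\lceil n^{1/D}\rceil\le2\mu^{1/4}$ and $D(D+1)=O(\mu^{2/3})$, so the rate is at most $\mu$ for large $n$. ∎

## E Proof of Proposition 8

We use the following case of the theorem of [17]. Let $N$ keys of $\ell=(3+o(1))\log N$ bits each have one of two colors. Suppose they are stored in $N\log^{O(1)}N$ cells of $\Theta(\ell)$ bits. Then a deterministic query algorithm needs $\Omega(\log\ell)$ probes, in the worst case, to return the color of the largest key not exceeding the query.

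Take $N=\lfloor n^{1/3}\rfloor$ colored keys among the first $2^{\lfloor\log n\rfloor}$ vertices. Label every vertex by the color of its predecessor, or by $+1$ if it has none. The cut-size is at most $N$. Present counterexamples until the learner is correct everywhere, which alters at most $a\mu(N+1)$ cells.

Store the altered cells in a dictionary with linear space and constant lookup time [4]. The contents of all other cells do not depend on the keys, so they can be built into the query algorithm. Simulating $Q_i$ now answers a predecessor query with $O(r+1)$ probes. ∎

## F Proof of Proposition 9

Use the intervals of $\mathcal A_{n,D}$ with $D=\lceil\log n\rceil$, so that $b=2$. Give each inner node an integer weight $\omega_\varepsilon\in[-D,D]$, initially zero. Predict the sign of the sum of the $D$ weights on the path, breaking ties by $+1$. On a mistake, add $y_t$ to these weights and clip them to $[-D,D]$.

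For the current labeling, set $\omega^*_\varepsilon=Dy$ if the labeling equals $y$ throughout $\varepsilon$ and the parent of $\varepsilon$ is the root or mixed. Set $\omega^*_\varepsilon=0$ otherwise. The entries on the path of $i$ sum to $Du_{t,i}$.

Clipping cannot increase $\|\omega-\omega^*\|^2$. A mistake therefore changes this quantity by at most $D-2Dy_tu_{t,i_t}$, which is $-D$ on a clean trial and $3D$ on a corrupted one.

Start from $\omega^*=0$. By the count in Appendix C, the initial labeling and all switches together make at most $2D\mathcal C$ changes to coordinates of $\omega^*$. Each change raises the squared distance by at most $4D^2$. Hence $0\le8D^3\mathcal C-DM+4DL$. ∎

## G Proof of Theorem 10

Let $d=2cr$, and let $\Pi\le(2ec)^r$ be the number of subsets of $[d]$ of size at most $r$. Set

$$W=a\mu d(d+1),\qquad\delta=\frac1{8rd\Pi},\qquad\gamma=\frac1{32d^2\Pi^2},\qquad\beta=\frac{48wW}{\delta\gamma}.$$

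Then $\beta$ is an even integer and $\log\beta=O(r\log(2c)+\log(aw\mu))$. It suffices to derive a contradiction from $n\ge\beta^d$. We query only the first $\beta^d$ vertices. Any further vertices copy the label of vertex $\beta^d$.

### G.1 Labelings at $d$ scales

Write the vertices in lexicographic order as $x=(p_1,\sigma_1,\dots,p_d,\sigma_d)$, with $p_j\in[\beta/2]$ and $\sigma_j\in\{-1,1\}$. The prefix $v_j(x)=(p_1,\sigma_1,\dots,\sigma_{j-1},p_j)$ takes $N_j=\beta^j/2$ values. A *signing* $\xi\in\{-1,1\}^{N_j}$ of level $j$ defines the labeling

$$u^j(x)=\sigma_j\,\xi(v_j(x)).$$

`Nature` holds one signing for each level, initially all ones. An *operation at level $j$* has *cost* $\beta^j$ and consists of two steps.

1. Replace the signing of level $j$ by a chosen vector.
2. While there is a pair $(x,y)$ such that $u^i(x)=y$ for all but at most $r$ levels $i$ and the learner would predict $-y$ at $x$, present the first such pair as a trial.

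Every trial is a mistake. Suppose that operations of total cost $C$ have so far generated $M$ trials.

All labelings of level $j$ are constant on the same $\beta^j$ intervals. The initial labeling of that level, and each operation at that level, therefore contributes at most $\beta^j$ to the total change of the level-$j$ sequence. Each trial is corrupted for at most $r$ of the $d$ sequences. Summing the learner's guarantee over the sequences gives

$$dM\le\mu(C_0+C)+crM,\qquad C_0:=\sum_{j=1}^d\beta^j.$$

Hence $M\le\mu(C_0+C)$, and in particular step 2 terminates. After every operation,

$$\text{if }u^i(x)=y\text{ for all but at most }r\text{ levels }i,\text{ then the learner predicts }y\text{ at }x.\tag{1}$$

### G.2 Epochs

The bound on $M$ is amortized, so the learner might postpone its writes. We prevent this as follows. Put $\mu_j=(d-j+1)\mu$. Call a history *$j$-tight* if every continuation by operations at levels at most $j$, of total cost $C$, generates at most $\mu_jC$ trials.

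Begin with a fixed sequence of operations that maximizes the number of trials minus $\mu$ times the cost. This quantity is an integer bounded by $\mu C_0$, so a maximizer exists. By maximality the resulting history is $d$-tight.

Given signings $\lambda=(\lambda_1,\dots,\lambda_d)$, we now run epochs $d,d-1,\dots,1$ in that order. Epoch $j$ starts from a $j$-tight history and performs the operation that installs $\lambda_j$. It then appends a sequence of operations at levels less than $j$, chosen by a fixed rule to maximize its number of trials minus $\mu_{j-1}$ times its cost. A maximizer exists by $j$-tightness, and the resulting history is $(j-1)$-tight.

Let the appended sequence have cost $C'$. It generates at least $\mu_{j-1}C'$ trials, because the empty sequence was a candidate. The whole epoch generates at most $\mu_j(\beta^j+C')$ trials. Hence $\mu C'\le\mu_j\beta^j$, so $C'\le d\beta^j$. We conclude that

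$$\text{epoch }j\text{ writes at most }W\beta^j\text{ cells and depends only on }\lambda_j,\dots,\lambda_d.\tag{2}$$

After epoch 1 the signings are $\lambda_1,\dots,\lambda_d$, and (1) holds.

### G.3 Records

A *$j$-variant* of $\lambda$ is obtained by negating any subset of the vectors $\lambda_1,\dots,\lambda_{j-1}$. For $j=1,\dots,d$ in turn, define the following functions of $\lambda$.

- $\Lambda_j$ is the set of signings $\xi$ such that, in every $j$-variant of $\lambda$, replacing $\lambda_j$ by $\xi$ leaves the records $R_1,\dots,R_{j-1}$ unchanged.
- $P_j$ is the set of cells that epoch $j$ writes for more than a $\delta$ fraction of the choices $\xi\in\Lambda_j$, with $\lambda_{j+1},\dots,\lambda_d$ held fixed.
- $Z_j$ is the union of $P_j$ and the set of cells actually written in epoch $j$.
- The *record* $R_j$ lists the addresses in $Z_j$ together with their contents at the end of epoch $j$.

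By construction and (2), each of these four objects is the same for all $j$-variants of $\lambda$. Also by (2), $|P_j|\le W\beta^j/\delta$, and so $|Z_j|\le2W\beta^j/\delta$. Allowing $2w+1\le3w$ bits for each possibly blank entry, $R_j$ can be encoded in $6wW\beta^j/\delta$ bits.

Fix all the signings except $\lambda_j$. The sets $\Lambda_j$ then partition $\{-1,1\}^{N_j}$. A part is determined by the records $R_i$, $i<j$, of all $j$-variants. Only the negations of $\lambda_i,\dots,\lambda_{j-1}$ affect $R_i$, so $2^{j-i}$ copies of it suffice. The logarithm of the number of parts is therefore at most

$$\sum_{i<j}2^{j-i}\,\frac{6wW\beta^i}{\delta}\le\frac{6wW\beta^j}{\delta}\cdot\frac4\beta=\gamma N_j.\tag{3}$$

### G.4 Reversing one level

Draw $\lambda$ and $x$ independently and uniformly, and put $Y_j=\sigma_j\lambda_j(v_j(x))$. The vector $Y$ is uniform on $\{-1,1\}^d$. Write $\Pr_{\mathbf y}$ for probability conditioned on $Y=\mathbf y$.

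The *age* of a cell is the least $i$ such that the cell lies in $Z_i$, or $d+1$ if there is none. Run $Q_x$ on the final memory. For $A\subseteq[j]$, let $E_{j,A}$ be the event that the output is $+1$ and that $A$ is exactly the set of ages in $[j]$ among the cells read. This event is empty if $|A|>r$.

**Lemma 12.** *Let $A\subseteq[j-1]$, and let $\mathbf y$ and $\mathbf y'$ differ only in coordinate $j$. Then*

$$\Pr\nolimits_{\mathbf y}(E_{j,A})\le\Pr\nolimits_{\mathbf y'}(E_{j,A})+2\sqrt{2\gamma}+2r\delta.$$

*Proof.* Let $\Pr_*=(\Pr_{\mathbf y}+\Pr_{\mathbf y'})/2$, which conditions only on the $Y_i$ with $i\ne j$. Put $X=(x,(\lambda_i)_{i\ne j},\Lambda_j)$. Since $X$ determines those $Y_i$, under $\Pr_*$ the signing $\lambda_j$ is uniform on $\Lambda_j$ given $X$.

*Step 1: $X$ says little about $Y_j$.* Let $\eta$ be the absolute value of the mean of $\xi(v_j(x))$ over $\xi\in\Lambda_j$. Work first without conditioning on $Y$, and fix the signings other than $\lambda_j$. The coordinates of $\lambda_j$ are independent, so (3) bounds the mutual information:

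$$\sum_vI(\lambda_j(v);\Lambda_j)\le I(\lambda_j;\Lambda_j)\le\gamma N_j.$$

A sign whose mean has absolute value $\eta$ has entropy at most $1-\eta^2/2$. Since $v_j(x)$ is uniform and independent of $\lambda$, we obtain $\mathbb E[\eta^2]\le2\gamma$.

Next, $\eta$ is independent of $(Y_i)_{i\ne j}$. Given $\lambda$ and the coordinates of $x$ up to $\sigma_j$, the remaining signs $\sigma_i$ make $(Y_i)_{i>j}$ uniform. For $i<j$, negating $\lambda_i$ preserves both the distribution and $\eta$, and reverses $Y_i$ alone.

It follows that $\mathbb E_*[\eta]\le\sqrt{2\gamma}$. For any event $F$ determined by $X$, we therefore have

$$|\Pr\nolimits_{\mathbf y}(F)-\Pr\nolimits_{\mathbf y'}(F)|=2\,|\mathbb E_*[\mathbf 1_FY_j]|\le2\,\mathbb E_*[\eta]\le2\sqrt{2\gamma}.\tag{4}$$

*Step 2: $X$ nearly determines $E_{j,A}$.* The value of $X$ determines $R_1,\dots,R_{j-1}$, the set $P_j$, and the memory before epoch $j$. Simulate $Q_x$ by answering a read of age $i<j$ from $R_i$, and any other read from the memory before epoch $j$.

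A cell of age $i<j$ is not written after epoch $i$. A cell of age greater than $j$ is not written in epochs $j,\dots,1$. The simulation therefore answers correctly for every cell whose age is not $j$.

Let $F$ be the event that the simulation outputs $+1$, that the ages less than $j$ which it reads form the set $A$, and that none of the other cells it reads lies in $P_j$. This event is determined by $X$. On $E_{j,A}$ the real run reads no cell of age $j$, so the two runs coincide and $F$ holds.

On $F\setminus E_{j,A}$ the simulation must read a cell of age $j$. That cell lies outside $P_j$, so it was written in epoch $j$. Given $X$, the simulation reads at most $r$ fixed cells, and each one outside $P_j$ is written in epoch $j$ with probability at most $\delta$. Thus $\Pr_*(F\setminus E_{j,A})\le r\delta$, and so $\Pr_{\mathbf y'}(F\setminus E_{j,A})\le2r\delta$. Combining this with $E_{j,A}\subseteq F$ and (4) proves the lemma. ∎

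### G.5 Reversing all unread levels

For $0\le j\le d$ and $A\subseteq[j]$, let $\mathbf y(j,A)$ be the vector equal to $-1$ on $[j]\setminus A$ and to $+1$ elsewhere. Define

$$s_j=\sum_{A\subseteq[j],\ |A|\le r}\Pr\nolimits_{\mathbf y(j,A)}(E_{j,A}).$$

The vector $\mathbf y(0,\emptyset)$ is all ones, so (1) gives $s_0=1$. Each $\mathbf y(d,A)$ in the last sum has at most $r$ positive entries, so (1) gives $s_d=0$.

For $A\subseteq[j-1]$, the event $E_{j-1,A}$ is the disjoint union of $E_{j,A\cup\{j\}}$ and $E_{j,A}$. Moreover $\mathbf y(j,A\cup\{j\})=\mathbf y(j-1,A)$, while $\mathbf y(j,A)$ differs from this vector only in coordinate $j$. By Lemma 12,

$$s_{j-1}-s_j=\sum_{A\subseteq[j-1],\ |A|\le r}\Big(\Pr\nolimits_{\mathbf y(j-1,A)}(E_{j,A})-\Pr\nolimits_{\mathbf y(j,A)}(E_{j,A})\Big)\le\Pi\big(2\sqrt{2\gamma}+2r\delta\big)=\frac3{4d}.$$

Summing over $j\in[d]$ gives $1\le3/4$, a contradiction. Hence $n<\beta^d$, which proves the theorem. ∎
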